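# Lossy Computing of Correlated Sources with Adaptive Fractional Sampling: Uncomputability for Any Fixed Number of Rounds $\rho\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder measures limited fractions of the samples of two correlated memoryless sources and describes a function of them over a noiseless link. When the samples are chosen in advance, the rate-distortion function has a known single-letter form. This paper lets the encoder choose them in $\rho$ rounds, based on the values measured in earlier rounds. For every fixed $\rho\ge3$, it is shown that no algorithm approximates the resulting rate-distortion function to arbitrary precision, even if the first source is fully sampled. The finite alphabets, the source distribution, the function and the distortion measure are part of the input. In particular, there is no general single-letter formula with computable cardinality bounds. In contrast, a single-letter expression is always within two bits of the optimal rate. The proof recovers finite permutation actions from near-optimal codes and then applies the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick.

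## I. Introduction

A sensor pays for the samples that it measures as well as for the bits that it transmits. Liu, Simeone and Erkip [1] studied this trade-off for an encoder that may measure a fraction $\theta_k$ of the samples of source $S_k$, $k=1,2$, and a decoder that wants a function $T=f(S_1,S_2)$. They assumed that the samples are selected before anything is observed. The sampling strategy then reduces to one number, the overlap between the two measured sets, and the rate-distortion function is a finite-dimensional minimum.

A sampling budget does not by itself require this assumption. For instance, a sensor that computes the AND of two bits has no reason to measure the second bit after seeing that the first is zero. More generally, the values measured at some positions may guide the choice of other positions in the block. We refer to this problem as *lossy computing with adaptive fractional sampling*, and we ask whether its rate-distortion function can still be evaluated. For any fixed number of rounds $\rho\ge3$, the answer is negative in general.

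Among related models, Boda and Narayan [2] gave single-letter results for samplers that are independent of the sources. They did so also for memoryless samplers that see the entire current source symbol, when the decoder knows the sampled sets. Here, instead, the sampler knows only what it has paid to measure. In compression with actions [3], the actions modify the source, whereas here they only reveal it.

Uncomputability or undecidability is known for channels with memory [4], for the solvability of network coding problems [5], for quantum capacity [6], and for relay and interference networks (see [7] and references therein). The present set-up is classical and memoryless. It has one encoder, one noiseless link and no decoder side information. As in [6], we start from the subgroup tests of [8], [9], let the block length supply the points of a permutation action, and use a coloring to certify that points are moved. We also borrow the three-layer encoding of group relations [10], pointer chasing [11], and a low-degree Fourier argument in the spirit of [12].

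The paper is organized as follows. Section II gives the model. Section III states a two-bit approximation and the main theorem. Section IV constructs the sources and a coding scheme for them. Section V shows that every code that matches this scheme must contain the same combinatorial structure, which proves the theorem.

## II. System Model

The pairs $(S_{1,i},S_{2,i})$, $i=1,\dots,n$, are i.i.d. on finite alphabets. The decoder estimates $T_i=f(S_{1,i},S_{2,i})$ by a symbol $\hat T_i$ from a finite alphabet, under a distortion measure $d$. The whole block remains available for measurement during all rounds. Logarithms are in base 2.

*Definition 1:* An $(n,R,D,\theta_1,\theta_2)$ code with $\rho$ rounds operates as follows. In each round, the encoder selects a set of new pairs $(k,i)$, as a function of the values measured in earlier rounds, and measures the corresponding $S_{k,i}$. It never measures more than $n\theta_k$ samples of $S_k$. It then maps its measurements to one of at most $2^{nR}$ messages. The decoder maps the message alone to $\hat T^n$, and $\frac1n\sum_iE[d(T_i,\hat T_i)]\le D$.

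*Definition 2:* The rate-distortion function $R_\rho=R_\rho(D,\theta_1,\theta_2)$ is the infimum of the rates $R$ such that an $(n,R,D+\epsilon,\theta_1,\theta_2)$ code with $\rho$ rounds exists for every $\epsilon>0$ and all large $n$. An *instance* specifies the alphabets, $f$, and rational values for the source distribution, $d$, $D$, $\theta_1$ and $\theta_2$. It is *feasible* if $R_\rho<\infty$.

*Remark 1:* The model of [1] is the case $\rho=1$.

## III. Rate-Distortion Trade-Off with Adaptive Fractional Sampling

Consider first a randomized rule for a single pair $(S_1,S_2)$, which may look at one source before deciding on the other. Let $O$ record which sources were measured and their values. Define $\bar R=\min I(O;\hat T)$. The minimum is over rules that measure $S_k$ with probability at most $\theta_k$, and over channels from $O$ to $\hat T$ with $E[d(T,\hat T)]\le D$.

**Proposition 1.** For every $\rho\ge2$ and every feasible instance, $\bar R-2\le R_\rho\le\bar R$. Moreover, $\bar R$ can be computed to any precision.

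*Proof:* See Appendix A. ∎

The main result is that the remaining gap cannot be closed by any computable family of converse bounds.

**Theorem 1.** Fix $\rho\ge3$. No algorithm, given a feasible instance with $\theta_1=1$, always outputs a sequence of rational numbers whose supremum is $R_\rho$. In particular, no algorithm, given such an instance and a rational tolerance, always computes $R_\rho$ within that tolerance.

*Remark 2:* Theorem 1 excludes single-letter formulas in the following sense. Suppose that $R_\rho$ were the minimum of a linear combination of entropies under finitely many non-strict polynomial or entropic constraints, with finite alphabets and rational coefficients computable from the instance. One could subdivide the probability simplex and discard the pieces on which a constraint provably fails. This would give lower bounds converging to $R_\rho$. The theorem also implies that $R_\rho<\bar R$ for some instances, so adapting across different positions can strictly reduce the rate.

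## IV. Sources That Encode a Permutation Problem

### A. Block Tests

An action $\pi$ of a free group on a finite set assigns a permutation $\pi_\omega$ to each word $\omega$. Let $\mathcal K$ be a finite set of words and $\mathcal A$ a family of subsets of $\mathcal K$. A point $x$ is *accepted* if its *pattern* $\{\omega\in\mathcal K:\pi_\omega x=x\}$ belongs to $\mathcal A$. Let $\mathrm{val}(\mathcal K,\mathcal A)$ be the supremum, over finite actions, of the fraction of accepted points.

**Fact 1** ([8, Thms. 7.3 and 7.4], [9, Thm. 2.31]). There is an algorithm that maps a Turing machine to a finitely generated free group and a pair $(\mathcal K,\mathcal A)$ such that $\mathrm{val}(\mathcal K,\mathcal A)=1$ if and only if the machine halts.

The tests in [8] draw one of finitely many predicates at random. The form above takes the conjunction of those that have positive probability. We now restate the problem in terms of partitions.

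*Definition 3:* A *block test* consists of a finite set $\mathcal C$ of *types*, a finite set of *kinds*, and a nonempty finite list of *checks*.

- A kind $\kappa$ has $|\kappa|\in\{2,3\}$ *roles*. These are disjoint subsets of $\mathcal C$ with a common size $n_\kappa\ge1$.
- A check consists of a type, two distinct kinds that each have a role containing this type, and a positive integer weight.

A *design* is a finite nonempty set of *nodes*, equally many of each type, with one partition for each kind $\kappa$. This partition divides the nodes whose types lie in the roles of $\kappa$ into *blocks*, each with one node from every role.

For each check, average $|B\cap B'|$ over the nodes of its type, where $B$ and $B'$ are the node's blocks of the two kinds. The *score* of the design is the weighted sum of these averages. The supremum of the scores is denoted by $\Psi^*$.

**Lemma 1.** There is an algorithm that maps a Turing machine to a block test and an integer $\psi$ such that $\Psi^*\ge\psi$ if and only if the machine halts.

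*Proof:* See Appendix B. ∎

### B. Sources and Distortion Measure

Fix a block test, an integer $\psi$ and $\rho\ge3$. Let $\ell=\rho-2$, let $\bar a$ be the total weight of the checks, and let $\Sigma_j=\sum_\kappa n_\kappa|\kappa|^j$.

*Sizes.* Number the kinds $i=1,\dots,k$, and set $c_0=10^{2k+3}$ and $c=6c_0$. If kind $i$ has two roles, give them the sizes $3c_0\pm10^{2i}$. If it has three, give them the sizes
$$2c_0+10^{2i},\qquad 2c_0+10^{2i+1},\qquad 2c_0-10^{2i}-10^{2i+1}.$$
A list of sizes with sum $c$ has at most three terms, and its lower-order powers of ten must cancel. Hence:

**(P)** A list of sizes sums to $c$ if and only if it consists of the roles of one kind, each taken once.

A node has one *atom* $a$ for each kind with a role containing its type. The size $w(a)$ is that of the role. Let $\sigma\ge2(\ell+1)c$ be an integer at least as large as the total size of the atoms of any node.

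*Requests.* Let $A=(2c^2+4)\bar a+|\psi|$. For each check of its type, a node has a *double request* $e$. It consists of the two atoms concerned, and its weight $a_e$ is that of the check. Each atom also has a *single request*, whose weight is chosen so that the requests containing the atom have total weight $A$. Corresponding requests at nodes of the same type are said to have the same *form*.

*Parameters.* The instance depends on a rational $\varepsilon\in(0,1)$ and on a small $p$, with $1/p$ a power of two. Set
$$m=p^{-2},\qquad M=2^m,\qquad L=M^2,$$
and identify $[M]=\{1,\dots,M\}$ with the strings of $m$ bits.

*Source $S_1$.* A symbol of $S_1$ has a *label*, which is a type in $\mathcal C$, or "cell", or "register". Each type has probability $1/Z$, "cell" has probability $\Sigma_0/Z$, and "register" has probability $\ell M|\mathcal C|/Z$, where $Z$ is the normalizing integer. A position labeled by a type is called a node. Only at a node does $S_1$ contain more than the label. It then also contains the following independent choices:

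- a set of *active* requests, which includes each request $e$ independently with probability $p_e=1-(1-p)^{a_e}$;
- a uniform $\alpha_1\in[M]$ and uniform maps $G_1,\dots,G_{\ell-1}:[M]\to[M]$.

The node is *busy* if some request is active, and *quiet* otherwise. An atom is *requested* if it lies in an active request. At a busy node, $S_1$ further contains a uniform bit $v_0$ and a uniform nonzero binary vector $v$. The length of $v$ is $L$ times the total size of the node's requested atoms.

*Reconstruction symbols.* A symbol $y$ also has a label. A cell symbol has a string of $cL$ bits, and a register symbol has a string of $m$ bits. A node symbol has three parts:

- a string of $\sigma L$ bits, of which $w(a)L$ belong to each atom $a$ and the rest are padding;
- tables $X_1,\dots,X_\ell:[M]\to[M]$;
- one spare bit.

Write $y_{\rm req}$ for the concatenation of the requested atoms. The *path* of a node is defined by $\beta_i=X_i(\alpha_i)$ and $\alpha_{i+1}=G_i(\beta_i)$.

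*Source $S_2$.* Given $S_1$, the symbol $S_2$ is a uniform string of $b$ bits. A symbol $y$ with the same label as $S_1$ makes a prediction $\mu$ of $S_2$, which may be void ($\perp$). Inner products are modulo 2.

| Position | $b$ | Prediction $\mu$ |
|---|---|---|
| cell | $cL$ | the string of $y$ |
| register | $m$ | the string of $y$ |
| busy node | $1$ | the spare bit if $\langle v,y_{\rm req}\rangle\ne v_0$; otherwise $\perp$ |
| quiet node | $\sigma L+\ell(M-1)m$ | the string of $y$ and all entries $X_i(\alpha)$ with $\alpha\neq\alpha_i$, if $\beta_\ell>M/m$; otherwise $\perp$ |

From now on, "measured" refers to $S_2$. A symbol *fits* a position if the labels agree, if $\mu=S_2$ when the position is measured, and if $\mu=\perp$ when it is an unmeasured busy node. A fitting symbol exists for all source values and either sampling decision.

*Distortion.* Let $T=(S_1,S_2)$, and let $\chi$ be the indicator of a busy node. Define a reward $r(T,y)$, which is zero if the labels differ and is otherwise
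$$r=1+\chi\,1_{\{\mu=\perp\}}+(1+\chi+\varepsilon b)\,1_{\{\mu\neq\perp\}}\,\frac{2^b1_{\{S_2=\mu\}}-1}{2^b-1}.$$
The last fraction has mean zero at an unmeasured position. Checking the cases shows that, at every position,
$$E[r\mid S_1^n,\text{ measurements}]\le1+\chi+(1+\varepsilon b)1_{\{\text{measured}\}}-1_{\{y\text{ does not fit}\}},\tag{1}$$
with equality if $y$ fits. We take $d(T,y)=\max_{y'}r(T,y')-r(T,y)$.

*Budget.* Let $\nu^*$ be half the sum, over the types, of the probability that a node of that type is busy. Set
$$x^*=\sum_\kappa n_\kappa\big(1-(1-p)^{A|\kappa|}\big),\qquad z^*=|\mathcal C|-p(A\Sigma_2-\psi).$$
We consider only values of $p$ with $z^*>0$. The target is to measure, per $Z$ positions, $x^*$ cells, $\nu^*$ busy nodes, $\ell z^*$ registers and $(1-1/m)z^*$ quiet nodes. Let $Z\theta_2$ be the sum of these four numbers, and let $ZF$ be their sum weighted by the corresponding values of $b$. Finally, set
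$$\theta_1=1,\qquad D=E\big[\max_y r(T,y)\big]-\big(1+E[\chi]+\theta_2+\varepsilon F\big),\qquad R_0=H(\text{label})+F.$$

The instance is feasible. Indeed, the mean number of quiet nodes per $Z$ positions is at least $|\mathcal C|-pA\Sigma_1\ge z^*$. The encoder can therefore measure nearly the target numbers and send fitting symbols without compression.

For these instances we write the block length as $Zn$, so that $n$ is the mean number of nodes of each type.

### C. Upper Bound on the Rate

**Proposition 2.** If $\Psi^*\ge\psi$, then $R_\rho\le R_0$ for all $p$ and $\varepsilon$.

*Proof:* Fix a small $\gamma>0$ and a design with score at least $\psi-\gamma$, and let $n\to\infty$. The encoder measures $S_1$ in round 1 and describes the labels at a rate approaching $H(\text{label})$. Both terminals then arrange all but a vanishing fraction of the positions into disjoint copies of the design. Each copy has one cell per block and $\ell M$ registers per node.

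Generate a random codeword as follows. All parts of all node symbols are independent and uniform. Each cell holds the atoms of its block, which is possible by (P). The registers of a node hold its table entries. For each label sequence, draw $\lceil2^{FZn}\rceil$ independent codewords.

In round 2, the encoder measures the cells that hold a requested atom. Call a node *spoiled* if it belongs to the block of such a cell. Every busy node is spoiled. Since $p_e\le pa_e$, the expected number of spoiled nodes is asymptotically at most $pn(A\Sigma_2-\psi+\gamma)$. With high probability the encoder can therefore select $\lfloor(z^*-2\gamma)n\rfloor$ unspoiled nodes.

In rounds $2,\dots,\rho-1$, it follows the path of each selected node. That is, it measures the register for $X_i(\alpha_i)$ and uses the result as $\beta_i$. In round $\rho$, it measures the selected nodes with $\beta_\ell>M/m$. In the same round it measures the busy nodes for which the cell values give $\langle v,y_{\rm req}\rangle\ne v_0$.

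By the law of large numbers, with high probability the four counts are within $O(\gamma n)$ of their targets, the budget is respected, and the number $\mathsf b$ of measured bits is at most $(FZ-\gamma)n$. The encoder stops if it would exceed the budget.

A codeword fits all positions in the copies exactly when $\mathsf b$ of its independent uniform bits take prescribed values. These are the atoms in the measured cells, the selected path entries, the predictions at the measured quiet nodes, and the spare bits at the measured busy nodes. No bit is prescribed twice, because the selected nodes are unspoiled. Hence some codeword fits with probability tending to one, and the encoder sends its index. By (1), some codebook has distortion tending to $D$ as $\gamma\to0$. ∎

## V. Lower Bound on the Rate

**Proposition 3.** If $R_\rho\le R_0$ for all $p$ and $\varepsilon$, then $\Psi^*\ge\psi$.

The idea is as follows. At rate $R_0$, the reconstruction is almost independent of $S_1$ given the labels. It therefore behaves like a memory that the encoder reads by measuring $S_2$. The paths delay the quiet nodes until the last round, so requested atoms must be learned from cells. The budget allows only one cell per requested atom, which forces the cells to store blocks. The number of quiet nodes that remain measurable then reveals the score.

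We assume the hypothesis of Proposition 3 until its proof is complete. Constants in $O(\cdot)$ depend only on the block test, $\psi$ and $\rho$, and $o(\cdot)$ refers to $p\to0$. Note that $(\log m)/m$, $Mm/L$ and $1/(pL)$ are all $o(p)$.

### A. The Sampling Schedule

**Lemma 2.** Let $\delta=L^{-3}$. For each $p$, there exist $n$, a fixed label sequence whose label counts are within $\delta n$ of their means, a $\rho$-round sampling rule within the budget, and a random sequence $Y$ that always fits every position, such that
$$I(S;Y)\le\delta n,\qquad E[\mathsf b]\ge(FZ-\delta)n.$$
Here $S$ is the sequence of $S_1$ given these labels, and $\mathsf b$ is the number of measured bits.

*Proof:* Take a long code with rate $R_0+\varepsilon^2$ and distortion at most $D+\varepsilon^2$. By (1) and the budget, the expected number of symbols that do not fit is at most $\varepsilon\big(E[\mathsf b]-(F-\varepsilon)Zn\big)$. Thus $E[\mathsf b]\ge(F-\varepsilon)Zn$, and the expected fraction of such symbols vanishes as $\varepsilon\to0$.

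Replace them by fitting symbols to obtain $Y$. Fano's inequality gives $H(Y)\le(R_0+\varepsilon')Zn$, where $\varepsilon'\to0$ with $\varepsilon$. The sequence $Y$ determines the labels. Together with the sequence of $S_1$ it determines the measured values, whose entropy given that sequence is $E[\mathsf b]$. Hence $I(S;Y\mid\text{labels})\le(\varepsilon+\varepsilon')Zn$.

Now take $\varepsilon$ small and $n$ large. By Markov's inequality and the law of large numbers, the conditions on the mutual information and the counts fail only for a set of label sequences of arbitrarily small probability. Since $\mathsf b/n$ is bounded, one of the other label sequences also satisfies the bound on $E[\mathsf b]$. ∎

Fix such a scheme for each $p$. Call a measured quiet node *served*. Let $x$, $z$ and $\tau$ be the expected numbers of measured cells, served nodes and measured registers.

**Lemma 3.** The expected number of nodes served before round $\rho$ is $o(pn)$. Moreover, $\tau\ge\ell z-o(pn)$.

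*Proof:* See Appendix C. ∎

We next use Marton's inequality [13]. It states that a distribution at relative entropy $\Delta$ nats from a product distribution on $k$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{k\Delta/2}$. Apply it to the node symbols of $S$, conditionally on $Y$. This gives a sequence $\tilde S$ that has the law of $S$, is independent of $Y$, and differs from $S$ at $o(pn)$ nodes in expectation.

A busy node is measured exactly when $\langle v,Y_{\rm req}\rangle\neq v_0$. Comparison with $\tilde S$ shows that the expected number of measured busy nodes is $\nu^*n+o(pn)$. The budget and Lemma 3 then give
$$(x-x^*n)+(\ell+1)(z-z^*n)\le o(pn).$$
The bound on $E[\mathsf b]$, divided by $L$, gives
$$c(x-x^*n)+\sigma(z-z^*n)\ge-o(pn).$$
Since $\sigma\ge2(\ell+1)c$ and $x^*\le pA\Sigma_1$, these two inequalities imply
$$x\le pA\Sigma_1n+o(pn),\qquad z\ge z^*n-o(pn).\tag{2}$$

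### B. The Contents of the Cells

Give each cell the size $c$. For a random set $B$ of atoms and cells, let $w(B)$ be its total size and $Y_B$ the corresponding strings in $Y$. Define
$$\mathsf h(B)=\frac{H(B,Y_B)}L,\qquad \mathsf h(B|B')=\frac{H(B,Y_B\mid B',Y_{B'})}L,\qquad \mathrm{def}(B)=E[w(B)]-\mathsf h(B).$$

Naming a set takes $O(n)$ bits. The following facts therefore hold up to $O(n/L)$, even for sets that depend on $Y$. The deficiency $\mathrm{def}$ is nonnegative and increasing. The quantity $\mathsf h(B|B')$ is increasing and subadditive in $B$. Furthermore,
$$\mathsf h(B|B')\le\mathsf h(B|B'')+E[w(B''\setminus B')],\tag{3}$$
$$\mathsf h(B|B'\cap B'')\le\mathsf h(B|B')+\mathsf h(B|B'')+\mathrm{def}(B'\cup B''),\tag{4}$$
$$E[w(B)]\le E[w(B')]+\mathsf h(B|B')+\mathrm{def}(B).\tag{5}$$
For (4), apply submodularity of entropy to $B\cup B'$ and $B\cup B''$, and use $\mathrm{def}(B'\cap B'')\le\mathrm{def}(B')+\mathrm{def}(B'')$. These facts will be used a number of times of order at most $1/p$, so their total error is $o(pn)$.

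Let $U$ be the set of measured cells and $J$ the set of atoms of served nodes. Let $N$ be the set of requests that are active in $\tilde S$, and let $[N]$ be the set of their atoms. Thus $N$ is independent of $Y$. A *trial* is a copy of $(N,U)$ drawn from its conditional law given $Y$.

**Lemma 4.** We have $\mathrm{def}(U\cup J)\le0$ and $\mathsf h([N]\,|\,U)=o(pn)$. The set of all atoms and the set of all cells each have deficiency $o(n)$.

*Proof:* See Appendix D. ∎

For $\gamma\in(0,1/10)$, call a cell $u$ *light* if $\Pr(u\in U|Y)\le p/\gamma$. Write $e\to u$ if $u$ is light and $\Pr(u\in U\mid e\in N,Y)\ge1-4\gamma$. For any $k$ requests that point to $u$, inclusion-exclusion gives
$$\Pr(u\in U\text{ and one of them is in }N\mid Y)\ge(1-4\gamma)\sum_ep_e-(kAp)^2.\tag{6}$$
Hence at most $2/\gamma$ requests point to a cell when $p/\gamma$ is small.

Let $\Gamma(a)$ be the set of cells $u$ such that $e\to u$ for every request $e$ containing the atom $a$. Extend $\Gamma$ by unions to sets of atoms, to requests and to sets of requests. The map $\Gamma$ is determined by $Y$.

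**Lemma 5.** One can choose $\gamma=\gamma(p)\to0$, with $p/\gamma\to0$, so that $\mathsf h(B|\Gamma(B))=o(n)$ uniformly over all sets $B$ of atoms determined by $Y$.

*Proof:* See Appendix E. ∎

The *load* of a cell $u$ is the total size of the atoms with $\Gamma(a)=\{u\}$. If the load equals $c$, call the cell and these atoms *proper*. By (P), the atoms of a proper cell fill the roles of one kind, so their nodes form a block. Let $\Gamma_0(a)=\Gamma(a)$ for proper atoms, and $\Gamma_0(a)=\emptyset$ otherwise.

**Lemma 6.** In expectation, all but $o(n)$ atoms are proper, and $U$ differs from $\Gamma_0(N)$ in $o(pn)$ cells.

*Proof:* Summing (6) over the cells and using (2), we get
$$E\sum_ea_e|\Gamma(e)|\le(1+o(1))\frac xp\le\sum_ea_e|e|+o(n).\tag{7}$$
Let $k_2$ be the expected number of atoms with $|\Gamma(a)|\ge2$.

We apply (5) and Lemmas 4 and 5 twice, with $B'=\Gamma(B)$. Taking for $B$ the atoms with $\Gamma(a)=\emptyset$ shows that their expected number is $o(n)$. Taking the atoms that contribute to loads above $c$ shows that the expected total excess of load over $c$ is $o(n)$.

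The atoms and the cells have the same total size up to $o(n)$. The expected total shortfall of load below $c$ is therefore at most $ck_2+o(n)$. Loads are integers, so in expectation at most $ck_2+o(n)$ cells and $(c^2+1)k_2+o(n)$ atoms are not proper.

The two atoms of a double request have different kinds. If both are proper, then $|\Gamma(e)|=2$. Single requests have weight at least $A-\bar a$. Therefore
$$E\sum_ea_e\big(|\Gamma(e)|-|e|\big)\ge\big(A-\bar a-2\bar a(c^2+1)\big)k_2-o(n)\ge k_2-o(n).$$
By (7), $k_2=o(n)$, which proves the first claim.

Applying (6) to $\Gamma_0$ now gives $E|U\cap\Gamma_0(N)|\ge pA\Sigma_1n-o(pn)$. Both $E|U|$ and $E|\Gamma_0(N)|$ are at most $pA\Sigma_1n+o(pn)$. This proves the second claim. ∎

### C. The Number of Served Nodes

Let $B_N$ be the set of all proper atoms whose cells lie in $\Gamma_0(N)$. The next lemma shows that measuring a cell spoils its entire block, just as in Proposition 2.

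**Lemma 7.** $E|J\cap B_N|=o(pn)$.

*Proof:* We first show that a random set $V$ of cells with $\Pr(u\in V|Y)=O(p)$ for every $u$ satisfies
$$\mathrm{def}(V)=o(pn).\tag{8}$$
Fix $\eta>0$, and take $K=\lceil\eta/p\rceil$ copies of $V$ that are independent given $Y$. Their union has expected size at least $KE[w(V)]-O(\eta^2n)$, and its $\mathsf h$ is at most $K\mathsf h(V)$. By Lemma 4, $K\,\mathrm{def}(V)\le O(\eta^2n)+o(n)$. Letting $\eta\to0$ after $p\to0$ proves (8).

Next, Lemmas 4 and 6 and (3) give
$$\mathsf h([N]\,|\,\Gamma_0(N))=o(pn).\tag{9}$$
Fix a form of request, one of its kinds, and a role of that kind. Consider the requests of this form whose atom of that kind is proper. Map each one to the single request of the atom that has the chosen role in the same cell. This map is injective and determined by $Y$. Split the requests of this form in $N$ into two halves by fair coins, and let $N_0$ be the image of one half.

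Given $Y$, the set $N_0$ contains each single request $e$ independently, with probability at most $pA/2$. This is at most $p_e$ for small $p$. We can therefore add independent requests to $N_0$ to obtain a set $N'$ such that $(Y,N')$ has the law of $(Y,N)$. Do this again, independently, to obtain $N''$.

Both $N'$ and $N''$ satisfy (9). A cell in $\Gamma_0(N')\cap\Gamma_0(N'')$ but not in $\Gamma_0(N_0)$ must be reached by both additions, which has probability $O(p^2)$. Hence (3), (4) and (8) give $\mathsf h([N_0]\,|\,\Gamma_0(N_0))=o(pn)$.

We have $\Gamma_0(N_0)\subseteq\Gamma_0(N)$, and a bounded number of such sets $[N_0]$ cover $B_N$. Thus $\mathsf h(B_N|U)=o(pn)$, and
$$\mathsf h(U\cup J)\le E[w(U)]+E[w(J\setminus B_N)]+o(pn).$$
The lemma follows from $\mathrm{def}(U\cup J)\le0$. ∎

*Proof of Proposition 3:* Add $o(n)$ nodes to equalize the types. The blocks given by the proper cells then extend to a design, because they use equally many nodes from each role of a kind. By Lemma 6, this adds $o(n)$ blocks in expectation. The design depends only on $Y$, and its score is at most $\Psi^*$.

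Only a bounded number of requests can place an atom of a given node in $B_N$, and $N$ is independent of $Y$. The union bound used in Proposition 2 is therefore exact up to $O(p^2n)$. The expected number of nodes with an atom in $B_N$ is thus at least $pn(A\Sigma_2-\Psi^*)-o(pn)$. By Lemma 7, all but $o(pn)$ of them are unserved. Hence
$$z\le z^*n-pn(\psi-\Psi^*)+o(pn).$$
Comparison with (2) gives $\Psi^*\ge\psi$. ∎

*Proof of Theorem 1:* Suppose that the algorithm exists. Given a Turing machine, compute the block test and $\psi$ of Lemma 1. Run the algorithm in parallel on the instances of Section IV-B, for all $p$ and $\varepsilon$. Stop when some output is certified to exceed the corresponding computable number $R_0$. By Propositions 2 and 3, this procedure stops exactly when the machine does not halt. That is impossible. Finally, an algorithm that approximates $R_\rho$ to any tolerance would yield lower bounds with supremum $R_\rho$. ∎

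## VI. Conclusions

With samples chosen in advance, lossy computing of two sources reduces to a finite-dimensional optimization [1]. We showed that, with any fixed number $\rho\ge3$ of sampling rounds, the optimal rate can be computed within two bits but not to arbitrary precision. The obstacle lies in coordinating the measurements across a block.

The construction uses large alphabets and a tailored distortion measure. It does not exclude exact solutions for particular sources, such as the Gaussian and binary sources of [1]. The proof also does not cover $\rho=2$ or an unlimited number of rounds, and we leave these cases open.

## Appendix A: Proof of Proposition 1

For the upper bound, time-share among the deterministic rules that make up an optimal randomized rule. Each needs at most two rounds. Indirect source coding [14] achieves the rate $I(O;\hat T\mid\text{rule})\le I(O;\hat T)$. Leaving an arbitrarily small fraction of the positions unmeasured keeps the encoder within the budget with high probability, and it stops otherwise.

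For the lower bound, let $O_i$ be the outcome at position $i$. Let $\phi(o)$ be the probability that the sources named in $o$ take the values in $o$. The encoder is deterministic, so every possible $o^n$ has probability $\prod_i\phi(o_i)$. Let $Q$ be a uniform position. Since $\sum_o\phi(o)=4$,
$$H(O^n)=nE[-\log\phi(O_Q)]\ge n\big(H(O_Q)-2\big).$$
Thus $nR\ge I(O^n;\hat T^n)\ge n\big(I(O_Q;\hat T_Q)-2\big)$.

The outcome $O_Q$ arises from a randomized single-pair rule, which simulates the other positions. Given $O_Q$, the source pair is independent of $\hat T_Q$. The possible laws of $(O,\hat T)$ form a computable rational polytope, on which the distortion is linear and the mutual information has an explicit modulus of continuity. This gives the lower bound as $\epsilon\to0$, and also the computability of $\bar R$. ∎

## Appendix B: Proof of Lemma 1

*A linear objective.* Start from Fact 1. Add a generator $j$ and a generator $z_P$ for each $P\in\mathcal A$. At a point $x$, let $[\omega=\omega']$ be the indicator of $\pi_\omega x=\pi_{\omega'}x$. Define
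$$\Delta_P=1-[z_P=1]-[z_P=j]+[j=1]+\sum_{\omega\in\mathcal K}[j=\omega]\ \ge0,$$
$$\Phi_P=[z_P=1]-\sum_{\omega\in P}\big([z_P=1]-[z_P=\omega]\big)-\sum_{\omega\in\mathcal K\setminus P}[z_P=\omega]-|\mathcal K|\Delta_P.$$

If $z_P$ fixes $x$, then $\Phi_P$ is at most the indicator that $x$ has pattern $P$. If $z_P$ moves $x$, then $\Phi_P\le0$, because $\Delta_P=0$ forces $[z_P=\omega]=0$ for all $\omega\in\mathcal K$.

Conversely, take two copies of any action of the original group. Let $j$ swap the copies. Let $z_P$ fix the points with pattern $P$ and swap the others. Then $\Phi_P$ equals the indicator of pattern $P$.

The average of $\sum_P\Phi_P$ over $x$ has the form $\Phi(\pi)=\sum_\omega\lambda_\omega\,\mathrm{fix}(\pi_\omega)$. Here the $\lambda_\omega$ are computable integers and $\mathrm{fix}$ is the fraction of fixed points. We have shown that $\sup_\pi\Phi(\pi)=\mathrm{val}(\mathcal K,\mathcal A)$.

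*The block test.* Let $\Omega$ be a finite set of reduced words, closed under subwords, that contains $1$, the generators, their inverses, and all $\omega$ with $\lambda_\omega\ne0$. Let $q=2|\Omega|+1$. A type is a pair $(r,i)$, with *layer* $r\in\{1,2,3\}$ and *color* $i\in\mathbb Z_q$. The kinds are:

- $\mathsf E^{rr'}_\omega$, for $\omega\in\Omega$ and $r<r'$, whose roles are the layers $r$ and $r'$;
- $\mathsf T_{\omega,\omega'}$, for $\omega,\omega',\omega'\omega\in\Omega$, whose roles are the three layers;
- $\mathsf C_{\omega,i,i'}$, with roles $\{(1,i)\}$ and $\{(2,i')\}$, both for $\omega=1$, $i=i'$ and for $\omega\ne1$, $\lambda_\omega<0$, $i\neq i'$.

The *hard* checks have weight $\Lambda=1+9\sum_\omega|\lambda_\omega||\omega|$. They compare $\mathsf T_{\omega,\omega'}$ with $\mathsf E^{12}_\omega$ and with $\mathsf E^{13}_{\omega'\omega}$ at every type of layer 1, and with $\mathsf E^{23}_{\omega'}$ at every type of layer 2. They also compare $\mathsf E^{12}_1$ with $\mathsf C_{1,i,i}$ at $(1,i)$.

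The *soft* checks for $\omega\neq1$ have weight $|\lambda_\omega|$. If $\lambda_\omega>0$, they compare $\mathsf E^{12}_\omega$ with $\mathsf E^{12}_1$ at every type of layer 1. If $\lambda_\omega<0$, they compare $\mathsf E^{12}_\omega$ with each $\mathsf C_{\omega,i,i'}$ at $(1,i)$.

Every intersection that is checked has one or two nodes. We say that the node *passes* the check in the second case.

*From a design to an action.* Let $\zeta$ be the number of failures of hard checks, divided by the size of a layer. The blocks of $\mathsf E^{rr'}_\omega$ define a bijection $\varphi^{rr'}_\omega$ from layer $r$ to layer $r'$. Identify the layers through $\varphi^{12}_1$ and $\varphi^{23}_1$, write $\varphi_\omega=\varphi^{12}_\omega$, and use normalized Hamming distance.

The hard checks place $\varphi^{13}_{\omega'\omega}$ within $\zeta$ of $\varphi^{23}_{\omega'}\varphi_\omega$. Taking $\omega'=1$ and then $\omega=1$ shows that $\varphi^{13}_\omega$ and $\varphi^{23}_\omega$ are within $\zeta$ and $2\zeta$ of $\varphi_\omega$, respectively. Hence $\varphi_{\omega'\omega}$ is within $4\zeta$ of $\varphi_{\omega'}\varphi_\omega$. Let $\pi$ be the action that agrees with $\varphi$ on the generators. By induction on the length, $\varphi_\omega$ is within $8|\omega|\zeta$ of $\pi_\omega$.

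If $\lambda_\omega>0$, a fraction $\mathrm{fix}(\varphi_\omega)$ of layer 1 passes the soft check for $\omega$. If $\lambda_\omega<0$, a node passes at most one such check, and only if $\varphi_\omega$ changes its color. This happens for a fraction at most $1-\mathrm{fix}(\varphi_\omega)+\zeta$. By the choice of $\Lambda$, the score is at most $C+q\Phi(\pi)$, where
$$C=\bar a+\Lambda\cdot(\text{number of hard checks})-q\lambda_1+q\sum_{\omega\ne1,\ \lambda_\omega<0}|\lambda_\omega|.$$

*From an action to a design.* Join $x$ to $\pi_\omega x$ whenever $\omega\in\Omega$ and the two points differ. This graph has degree less than $q$, so it has a proper coloring with $q$ colors. Let each layer consist of $q$ copies of the action, with cyclically shifted colors.

Define the $\mathsf E$ and $\mathsf T$ blocks by the action. For $\mathsf C_{\omega,i,i'}$, take the part of $\pi_\omega$ that maps color $i$ to color $i'$, and extend it to a bijection between the two color classes. The score is exactly $C+q\Phi(\pi)$.

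Thus $\Psi^*=C+q\,\mathrm{val}(\mathcal K,\mathcal A)$, and we take $\psi=C+q$. ∎

## Appendix C: Proof of Lemma 3

View the sampling rule as a dialogue between Alice, who holds $S$, and Bob, who holds $Y$. In each round, Alice names the positions to be measured and says which of them are busy nodes. Bob replies with the spare bit at the busy nodes and with the whole symbol at the others. Since $Y$ fits, Alice learns the measured values.

Let $\Pi_t$ be the transcript after round $t$, empty for $t\le0$, and let $\Pi=\Pi_\rho$. Conditioning on a message that is a function of one party's input and the previous transcript cannot increase the conditional mutual information between $S$ and $Y$. In particular, $I(S;Y|\Pi_t)\le\delta n$.

There are $O(Mn)$ registers and $O(n)$ other positions, and the budget gives $\tau=O(n)$. Alice's messages therefore have entropy at most $m\tau+O(n)$. The positions in round 1 are fixed in advance. Hence
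$$I(S;Y,\Pi)\le m\tau+O(n)=O(nm),\qquad I(S;Y,\Pi_1)=O(n).\tag{10}$$

**Lemma 8.** Let $W$ determine a set $Q$ of nodes. Let $X=(X^j)_{j\in Q}$ be random maps $[M]\to[M]$ with
$$H(X|W)\ge Mm\,E|Q|-O(nm).\tag{11}$$
Let $\alpha=(\alpha^j)_{j\in Q}$ be a function of $(V,W)$, and let $\beta^j=X^j(\alpha^j)$.

1. If $I(X;V|W)=O(n)$, then $H(\alpha|X,W)\le H(\beta|V,W)+O(n\log m)$.
2. If $I(X;V|W)\le\delta n$, and $\beta^j>M/m$ always holds for all $j\in Q$, then $H(\alpha|X,W)=O(n\log m)$.

*Proof:* Draw $K=m^3$ copies of $\alpha$, independently given $(X,W)$. Let $\Delta$ be the expected number of distinct pairs $(j,\alpha^j)$ among them. Describing the pattern of repetitions and then the distinct values gives
$$KH(\alpha|X,W)\le m\Delta+O(nK\log K).\tag{12}$$
The copies, together with their values $\beta$, reveal $\Delta$ entries of $X$ on average. By (11) and conditional independence,
$$m\Delta\le O(nm)+KI(X;\alpha,\beta|W)\le O(nm)+K\big(I(X;V|W)+H(\beta|V,W)\big).$$
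With (12), this proves part 1.

In part 2, the copies of $\alpha$ alone carry at most $K\delta n\le n$ bits about $X$. They confine $\Delta$ entries, on average, to $M(1-1/m)$ values each. Thus (11) gives $\Delta/m=O(nm)$, and (12) completes the proof. ∎

Fix a round $t$, and let $Q$ be the set of nodes served in that round. Write $\alpha_i,\beta_i,X_i,G_i$ for the corresponding vectors over $Q$. For $1\le i\le\ell$, set
$$W_i=(\Pi_{t-1-\ell+i},\,Q,\,\alpha_{<i},\,\beta_{<i}),\qquad u_i=H(\alpha_i|Y,W_i).$$
For $i<\ell$, let $W_i'$ consist of $W_i$, $\alpha_i$, and Alice's message in round $t-\ell+i$. It is a function of $(S,W_i)$.

The set $Q$ has entropy $O(n)$, and the paths can be announced by alternating messages. Therefore $I(S;Y|W_i)$ and $I(S;Y|W_i')$ are $O(n)$. Since $Q$ is a function of $(S,\Pi_{t-1})$, we even have $I(S;Y|W_\ell)\le\delta n$.

We next verify (11). Given $S$ and the values measured before round $t$, the values measured on $Q$ are uniform. They list $M-1$ entries of each table. The paths and spare bits of all nodes take $O(nm)$ bits, and with $S$ and the earlier values they determine $W_i$ and $\alpha_i$. Hence $X_i$ satisfies (11) given $W_i$. Also, (10) gives $I(S;W_i')=O(nm)$, so $G_i$ satisfies (11) given $W_i'$.

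Part 2 of Lemma 8 now gives $u_\ell=O(n\log m)$. For $i<\ell$, apply part 1 first to $X_i$, with $V=S$ and $W=W_i$. Then apply it to $G_i$, with $V=Y$, $W=W'_i$ and index $\beta_i$. Up to terms $O(n\log m)$,
$$u_i\le H(\beta_i|S,W_i)=H(\beta_i|S,W'_i)\le H(\alpha_{i+1}|Y,W_i')\le u_{i+1}.$$
The last step holds because $(Y,W_i')$ determines $W_{i+1}$. Thus every $u_i$ is $O(n\log m)$.

If $t<\rho$, then $t-\ell\le1$. So $(Y,\Pi_1)$, with further data of conditional entropy $O(n\log m)$, reveals $Q$ and $\alpha_1$. These are $|Q|$ of the independent uniform $m$-bit entries of $S$. By (10), $mE|Q|=O(n\log m)$, and hence $E|Q|=o(pn)$.

If $t=\rho$, then $(Y,\Pi)$, with further data of conditional entropy $O(n\log m)$, reveals all paths on $Q$. It therefore reveals $\ell|Q|$ such entries of $S$ and their locations. By (10), $\ell mE|Q|\le m\tau+O(n\log m)$. Since $E|Q|=z-o(pn)$, the lemma follows. ∎

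## Appendix D: Proof of Lemma 4

Given $S$, the measured values have entropy $E[\mathsf b]$. They can be rebuilt, round by round, from $(U\cup J,Y_{U\cup J})$ and the list of the remaining $\mathsf b-Lw(U\cup J)$ measured bits. Hence $\mathsf h(U\cup J)\ge E[w(U\cup J)]$, which is the first claim. By (2), the atoms outside $J$ have expected size $O(pn)$. The set of all atoms thus has deficiency $o(n)$.

Let $N^\circ$ be the set of requests that are active in $S$. With the notation of Appendix C, let $W=(\Pi_{\rho-1},N^\circ)$, so that $I(S;Y|W)\le\delta n$. Draw $K=L^2$ copies of $S$, independently given $(Y,W)$. Given $W$, they carry at most $K\delta n\le n$ bits about $Y$.

Each copy, together with $W$, determines which nodes are measured. Since $Y$ fits, it determines $\langle v,Y_{\rm req}\rangle$ at every busy node, for that copy's vector $v$. At a busy node $j$, let $l_j=O(L)$ be the length of $v$, and let $r_j$ be the rank of its $K$ copies. Then
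$$H(Y_{[N^\circ]}|W)\le n+E\sum_j(l_j-r_j).$$

Let $\mathbf v$ be the list of all vectors $v$ in $S$. Describing a basis of each span and then the coordinates of the copies gives
$$KH(\mathbf v|Y,W)\le E\sum_j(l_j^2+Kr_j).$$
On the other hand, (10) gives
$$H(\mathbf v|Y,W)\ge H(\mathbf v|N^\circ)-I(S;Y,\Pi)\ge E\sum_jl_j-O(nm).$$
Combining the last three displays, we obtain $H(Y_{[N^\circ]}|W)=O(nm)$.

Apart from the strings of cells in $U$, the variable $W$ consists of data of entropy $O(nm)$ and of the symbols of the nodes served before round $\rho$. Each of these symbols has $O(L)$ bits. Lemma 3 therefore gives $H(W|U,Y_U)=o(pnL)$, and so $\mathsf h([N^\circ]\,|\,U)=o(pn)$. The sets $N$ and $N^\circ$ differ in $o(pn)$ requests on average, which proves the second claim.

Finally, fix $k$ and take $\lceil k/p\rceil$ trials that are independent given $Y$. The set of atoms requested in at least one trial misses each atom with probability at most $e^{-k}$. By subadditivity, its $\mathsf h$ given all cells is $o(n)$. The atoms have deficiency $o(n)$ and the same total size as the cells, up to $o(n)$. Hence the cells have deficiency at most $O(e^{-k}n)+o(n)$. Letting $k\to\infty$ completes the proof. ∎

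## Appendix E: Proof of Lemma 5

It suffices to prove $\mathsf h(B|\Gamma(B))\le O(\gamma n)+o(n)$ for each fixed $\gamma$, uniformly in $B$, and then let $\gamma\to0$ slowly. By subadditivity, we may assume that all atoms of $B$ have the same type and kind. Each of them then lies in one request of each form $f$ in a fixed finite list. Write $a_f$ and $p_f$ for the weight and the probability of a request of form $f$.

We will choose a large even integer $k$ and then a small $\eta_0$, both independent of $p$. Let $K$ be the least multiple of $A!$ for which $\eta=1-(1-p)^K\ge\eta_0$, so that $\eta\to\eta_0$. Let $K_f=K/a_f$. Then $\eta\le K_fp_f\le\eta+O(\eta^2)\le2\eta$.

Let $B_0$ contain each atom of $B$ independently with probability $\eta$. In a batch of $K_f$ independent trials, the set of atoms of $B$ whose form-$f$ request occurs at least once has this same law. For each $f$, draw $k$ such batches, each conditioned on this set being $B_0$. Draw all batches independently given $(Y,B_0)$.

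Take the union of the sets $U$ within each batch, and let $U^*$ be the intersection of all these unions. By Lemma 4, $\mathsf h(B_0|\cdot)=o(n)$ for each union. By (4),
$$\mathsf h(B_0|U^*)=o(n).\tag{13}$$

We now show that few light cells lie in $U^*\setminus\Gamma(B_0)$. Condition on $Y$, and fix a light cell $u$ and a form $f$. Let $(N_1,U_1)$ be the first trial of one batch, and set
$$g=K_f\Pr(u\in U_1\mid B_0).$$
Given $B_0$, the cell lies in the union for that batch with probability at most $g$.

Expand $\Pr(u\in U_1|N_1)$ in the orthonormal basis of products of the standardized request indicators. Its squared norm is at most $\Pr(u\in U_1)\le p/\gamma$. Taking the conditional expectation given $B_0$ removes every term that involves a request other than the form-$f$ requests of $B$. It maps each remaining basis function of degree $j$ to $\varrho^j$ times the corresponding basis function of $B_0$, where
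$$\varrho^2=\frac{p_f(1-\eta)}{\eta(1-p_f)}\le\frac2{K_f}.$$
Split $g=g_0+\sum_{a\in B}\xi_a+g_2$ into its parts of degree zero, one and at least two. It follows that
$$g_0\le\frac{2\eta}\gamma,\qquad\sum_aE[\xi_a^2]\le\frac{4\eta}\gamma,\qquad E[g_2^2]\le\frac{4p}\gamma.$$

The variables $\xi_a=E[g\mid1_{\{a\in B_0\}}]-g_0$ are independent and have mean zero. If $e$ is the form-$f$ request of $a$, then $\Pr(e\in N_1|a\in B_0)=p_f/\eta$. Consequently,
$$E[g\mid a\in B_0]=\Pr(u\in U\mid e\in N)+O(\eta/\gamma),\qquad E[g\mid a\notin B_0]=O(\eta/\gamma).$$
For small $\eta_0$, this has two consequences. If $e\not\to u$, then $|\xi_a|\le1-3\gamma$. If $e\to u$, then $\xi_a<0$ whenever $a\notin B_0$.

Let $\xi$ be the sum of the $\xi_a$ with $e\not\to u$. Expand $E[\xi^k]$ over the partitions of the $k$ factors. Partitions with a singleton contribute zero, so
$$E[\xi^k]\le(1-3\gamma)^{k-2}\,\frac{4\eta}\gamma+k^k\Big(\frac{4\eta}\gamma\Big)^2.$$

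Let $\mathcal E_f$ be the event that no atom of $B_0$ has its form-$f$ request pointing to $u$. On $\mathcal E_f$, the inequality $g\ge1-\gamma$ requires $\xi\ge1-2\gamma$ or $g_2\ge\gamma/2$. When $g<1-\gamma$, the conditional probability that $u\in U^*$ is at most $g^k\le(1-\gamma)^{k-1}g$. Therefore
$$\Pr(\mathcal E_f,\ u\in U^*)\le\frac{E[\xi^k]}{(1-2\gamma)^k}+\frac{16p}{\gamma^3}+(1-\gamma)^{k-1}\frac{2\eta}\gamma\le\gamma^2\eta+o(1),$$
where the last step holds for $k$ large and then $\eta_0$ small.

Suppose that no $\mathcal E_f$ occurs but $u\notin\Gamma(B_0)$. Then $B_0$ contains two distinct atoms with requests pointing to $u$. This has probability at most $(2\eta/\gamma)^2\le\gamma^2\eta$ for small $\eta_0$.

Let $\mathcal H$ be the set of cells that are not light. Summing over the light cells and using (3) and (13), we obtain
$$\mathsf h\big(B_0\,\big|\,\Gamma(B)\cup\mathcal H\big)\le O(\gamma^2\eta n)+o(n).$$
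The union of $\lceil1/(\gamma\eta)\rceil$ copies of $B_0$, independent given $Y$, misses each atom of $B$ with probability at most $e^{-1/\gamma}\le\gamma$. Hence $\mathsf h(B|\Gamma(B)\cup\mathcal H)\le O(\gamma n)+o(n)$. Finally, (2) gives $E|\mathcal H|\le\gamma x/p=O(\gamma n)$, and (3) removes $\mathcal H$. ∎
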